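\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Sharp Threshold for Spectral Gaps in\\ High-Dimensional Lattice Graph Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design of graph filters depends on knowing which intervals contain no eigenvalues of the shift matrix. For random networks, deterministic equivalents suggest such intervals but do not certify them. This paper studies the adjacency matrix of bond percolation on the product of $D$ complete graphs of size $q$, with $q\geq2$ and the link probability $p\in(0,1)$ fixed and $D\to\infty$. The case $q=2$ is the hypercube. With $d=(q-1)D$, the expected matrix has levels spaced $pq$ apart, while the noise has norm of order $\sqrt d$. Nevertheless, the gaps between levels survive outside a threshold located at energy $(1+o(1))p\sqrt{d\log d}$. Beyond it, with high probability, every level becomes an isolated cluster with exactly its original number of eigenvalues and an explicit width bound, which is exponentially small at energies of order $d$. Away from the transition window, each cluster with more than one eigenvalue obeys a semicircle law. Inside the threshold, no gap of fixed length remains. The main tool is an exact separation theorem for percolation on any vertex-transitive graph, valid under a smallness condition on the deterministic resolvent that can hold at logarithmic degree.
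\end{abstract}

\section{Introduction}

A filter on a network is typically a polynomial in a shift matrix, such as the adjacency matrix. Its response needs to be controlled only where the shift matrix has eigenvalues, so a spectrum made of a few narrow clusters is much easier to filter than one that fills an interval. On the other hand, a single unexpected eigenvalue can make an iterated filter diverge. When links fail at random, it therefore matters which gaps in the spectrum remain completely empty.

Kruzick and Moura \cite{KM} studied random link failures on lattice graphs, meaning Cartesian products of complete graphs. They used symmetry to solve Girko's canonical equation \cite{Girko} for this model, and later used such solutions to design filters \cite{KM2}. Their deterministic density has one large lobe and several small ones. They observed that the small lobes agree well with simulations, but noted that Girko's theorem gives no guarantee in regions holding a vanishing fraction of the eigenvalues, and they asked for a more precise description.

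This paper gives such a description for lattices of high dimension. All sides have a fixed size $q\geq2$, each link is kept with a fixed probability $p\in(0,1)$, and the dimension $D$ tends to infinity. The lattice has $N=q^D$ nodes and degree $d=(q-1)D$. Its adjacency eigenvalues, called levels, are $\lambda_k=d-qk$ for $0\leq k\leq D$. The expected adjacency matrix thus has gaps of length $pq$, and the random part has norm of order $\sqrt d$, large enough to move an eigenvalue across that many gaps. The main result is that all but $O(\sqrt{D\log D})$ of the gaps survive, and that they disappear at a sharp threshold. For a constant $C_0=C_0(p,q)$, the following hold with high probability.
\begin{itemize}
\item Every level with $\lambda_k^2\geq d(\log d+2\log\log d+C_0)$ becomes an isolated cluster near the position predicted by the canonical equation. The cluster has exactly the original multiplicity $n_k$ and has width $O(|\lambda_k|\sqrt{n_k/N})$ (Theorem \ref{ThmClusters}).
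\item The region $E^2\leq p^2d(\log d-C_0)$ contains no spectral gap of any fixed length (Theorem \ref{ThmNoGaps}).
\end{itemize}
The graph Fourier basis undergoes the same transition. Well outside the threshold, a Fourier mode of the lattice has nearly all its expected spectral mass in its own cluster. Well inside, no deterministic signal has appreciable expected mass in a unit interval. Moreover, if $\lambda_k^2/d-\log d-2\log\log d\to\infty$ and $n_k>1$, the rescaled cluster follows a semicircle law with explicit variance (Theorem \ref{ThmSemi}).

Exact separation of eigenvalues is known for dense ensembles, including sample covariance matrices \cite{BS} and deformed Wigner matrices \cite{CDFF}. For general sums of independent random matrices, the results of Bandeira, Boedihardjo and van Handel \cite{BBvH} and of Brailovskaya and van Handel \cite{BrvH} confine the spectrum to a neighborhood of its deterministic prediction. In the present model their error is at least of order $\log N$, which is the order of the whole spectrum. The norm bound of \cite{BvH}, combined with Weyl's inequality, locates eigenvalues to within $O(\sqrt d)$. For the percolated hypercube, Soshnikov and Sudakov \cite{SS} determined the largest eigenvalue to leading order, and Buhai, Mazzali and Wrzos-Kaminska \cite{BMW} proved a spectral concentration estimate that allows much smaller $p$. The closest precedent for the clusters is the work of Manai and Warzel \cite{MW} on the hypercube with a random diagonal potential. They obtain clusters with exact multiplicities and polynomially small width, at energies of order $D$.

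The method here is to follow one random variable, the largest norm of a block of resolvent rows indexed by the neighbors of a node. This variable diverges whenever any eigenvalue approaches, so it detects single eigenvalues. Yet its discrete gradient is bounded by its own square, so it concentrates well enough to overcome a union bound over all $N$ nodes. This is combined with established techniques: integration by parts for resolvents \cite{KKP}, continuity and multiscale arguments from the theory of local laws \cite{ESY,BKY}, and the symmetry reduction used in \cite{KM}.

Section \ref{SecBackground} fixes notation and collects the concentration tools. Section \ref{SecMain} first proves the separation theorem for vertex-transitive graphs, Theorem \ref{ThmSep}, and then the three theorems on lattices. Section \ref{SecConclusion} states what remains open.

\section{Background}\label{SecBackground}

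\subsection{Random Graphs}

Consider a vertex-transitive supergraph with $N$ nodes, degree $d\geq1$, link set $\mathcal E$ and adjacency matrix $A_0$. For $e=\{u,v\}$ put $U_e=\delta_u\delta_v^\top+\delta_v\delta_u^\top$. Let $\xi_e$ be independent Bernoulli variables with mean $p\in(0,1)$. The \textbf{bond percolation model} has adjacency matrix
\begin{equation}
A=\sum_e\xi_eU_e=B+H,\qquad B=pA_0 .
\end{equation}
Write $\sigma^2=p(1-p)$. Positive constants $c,C$ may change from line to line. They depend only on $p$, and for lattices also on $q$. A matrix or an event is \textbf{invariant} if all automorphisms of the supergraph preserve it.

Let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms, and let $J_v$ be the coordinate projection onto the $d$ neighbors of $v$ in the supergraph. For a matrix $X$ with $N$ rows $X_v$, define the \textbf{neighborhood norms}
\begin{equation}
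\|X\|_*=\max_v\|J_vX\|,\qquad b(X)=\max_v\|J_vX\|_F .
\end{equation}
Then $\|X_v\|\leq\|X\|_*\leq b(X)\leq\sqrt d\,\|X\|_*$, and the two norms agree on vectors.

Suppose that each matrix $K_e$ is supported on $e\times e$, with off-diagonal entries at most $C$ and diagonal entries at most $Cd^{-1/2}$ in modulus. Since $\sum_{u\sim v}\|X_u\|^2\leq b(X)^2$ and $\|X_v\|\leq b(X)$ for each $v$,
\begin{equation}\label{EdgeSum}
\sum_e\Big(\sum_{u,v\in e}|(K_e)_{uv}|\,\|X_u\|\,\|Y_v\|\Big)^2\leq C\,b(X)^2\|Y\|_F^2 .
\end{equation}
The inner sum bounds both $\|X^\top K_eY\|_F$ and $|\tr X^\top K_eY|$.

\subsection{Spectral Statistics and the Canonical Equation}

For a unit vector $f$, the \textbf{spectral measure} $\mu_f$ is defined by $f^*h(A)f=\int h\,d\mu_f$. Write $\mu_v$ when $f=\delta_v$. Let $m_0(\omega)=((B-\omega)^{-1})_{vv}$, which does not depend on $v$. By the symmetry argument of \cite{KM}, Girko's system reduces to the scalar equation $m=m_0(z+\sigma^2dm)$. Equivalently, $m=m_0(\omega)$ and $z=E(\omega)$, where
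\begin{equation}\label{Emap}
E(\omega)=\omega-\sigma^2d\,m_0(\omega).
\end{equation}
This describes a free convolution with a semicircle law. Its gaps are the images under \eqref{Emap} of the real intervals outside the spectrum of $B$ on which $E'(\omega)>0$ \cite{Biane,CDFF}. These facts motivate the statements below but are not used in the proofs.

\subsection{Concentration Inequalities}

For a function $F$ of the configuration $\xi$, let $F^e$ be its value after $\xi_e$ is flipped. Put $D_eF=F|_{\xi_e=1}-F|_{\xi_e=0}$ and $|\nabla_+F|^2=\sum_e(F-F^e)_+^2$. A flip changes probabilities by at most a constant factor, and
\begin{equation}\label{IBP}
\EE[(\xi_e-p)F]=\sigma^2\,\EE[D_eF].
\end{equation}
The following are the Efron--Stein inequality for Hilbert space valued $F$, its moment version for scalar $F$ and $r\geq2$, and the logarithmic Sobolev inequality for real $F$ \cite[Chs. 3, 5, 15]{BLM}:
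\begin{gather}
\EE\|F-\EE F\|^2\leq\sum_e\EE\|F-F^e\|^2,\label{ES}\\
\|F-\EE F\|_{L^r}\leq C_r\Big\|\Big(\sum_e|F-F^e|^2\Big)^{1/2}\Big\|_{L^r},\label{ESr}\\
\Ent(F^2)=\EE\big[F^2\log(F^2/\EE F^2)\big]\leq C\,\EE|\nabla_+F|^2.\label{LSI}
\end{gather}
Let $\Med$ denote the smallest median. A standard iteration over level sets gives concentration when the gradient is controlled only on a likely event.

\begin{lemma}[Localized Concentration]\label{LemConc}
Let $F$ take values in $(-\infty,\infty]$ and have a finite median. Suppose that $F$ is finite and $|\nabla_+F|\leq\ell$ on an event $\Omega$. Then, for $y>0$,
\begin{equation}
\PP(F>\Med F+y)\leq Ce^{-cy^2/\ell^2}+C|\mathcal E|\,\PP(\Omega^c).
\end{equation}
\end{lemma}

\begin{proof}
Put $u(t)=\PP(F>t)$ and $\phi=\min((F-t)_+,h)$. Jensen's inequality gives $\Ent(\phi^2)\geq\EE[\phi^2]\log(1/u(t))$. Hence \eqref{LSI} yields
\[
h^2u(t+h)\log(1/u(t))\leq C\ell^2u(t)+Ch^2|\mathcal E|\,\PP(\Omega^c).
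\]
Let $C_1$ be a large constant and $j\geq1$. If $u(t)\leq2^{-j}$ and $C_1|\mathcal E|\PP(\Omega^c)\leq2^{-j}$, then $h=C_1\ell/\sqrt j$ gives $u(t+h)\leq2^{-j-1}$. Start from $t=\Med F$ and $j=1$, and iterate as long as the second condition holds. The first $j$ increments sum to at most $2C_1\ell\sqrt j$.
\end{proof}

\section{Main Results}\label{SecMain}

The first part of this section concerns an arbitrary vertex-transitive supergraph. Let $M$ be a deterministic, invariant, complex matrix with $M=M^\top$. For $t\in[0,1]$ and $s\in\mathbb C$, define
\begin{equation}\label{Gdef}
V=tH+sI,\qquad G=(I+MV)^{-1}M,\qquad a=\|G\|_*,
\end{equation}
with all norms involving $G$ set to $\infty$ if $I+MV$ is singular. Then $G=G^\top$, and $G=(B-\omega+V)^{-1}$ when $M=(B-\omega)^{-1}$. Since $(I+MV)^{-1}=I-GV$, the norm $a$ diverges near singular parameters. Thus $\min(a,1)$ and its median are continuous in $(t,s)$.

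Put $L=d+\log N$. Throughout, $\alpha>0$ is a number for which $\alpha\sqrt L$ is below a sufficiently small constant. The letter $\nu$ denotes a bound of the form $Ce^{-c/\alpha^2}$. It absorbs factors $N^C$, $C^d$ and $\alpha^{-C}$.

Flipping $e$ adds $\Delta_e=\pm tU_e$ to $V$. If $a\leq6\alpha$, all entries of $G$ are small, and a Neumann series on the block $e\times e$ gives
\begin{equation}\label{Flip}
G^e=G-G\Delta_eG^e=G-GK_eG,\qquad K_e=\Delta_e(I+G\Delta_e)^{-1},\qquad\|K_e-\Delta_e\|\leq C\alpha .
\end{equation}
In particular, \eqref{EdgeSum} applies to these $K_e$, and $\|G^e-G\|_*\leq C\alpha^2$.

\begin{lemma}[Consequences of a Median Bound]\label{LemMed}
Suppose that $\Med a\leq\alpha$.
\begin{enumerate}
\item[(a)] $\PP(a>2\alpha)\leq\nu$. If $\Med a\leq\alpha$ along a curve of parameters $(t,s)$ of length at most $Cd$, then $a\leq3\alpha$ along the whole curve with probability at least $1-\nu$.
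\item[(b)] Let $\Omega$ be an event with $\PP(\Omega^c)\leq\nu$ on which $a\leq3\alpha$, and let $\bar G=\EE[G\one_\Omega]$. For every deterministic unit vector $f$,
\begin{equation}\label{VarG}
\EE\|G\one_\Omega f-\bar Gf\|^2\leq Cd\alpha^2\|\bar Gf\|^2+\nu .
\end{equation}
\item[(c)] With the same notation, $\Med a\leq\frac43\|\bar G\|_*+\frac14\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be a unit vector supported on the neighbors of a node, and suppose that $a\leq6\alpha$. Choose a unit vector $\psi$ with $\|G\phi\|=\psi^\top G\phi$. Then $\|G\phi\|-\|G^e\phi\|\leq|(G\psi)^\top K_eG\phi|$. Both $b(G\psi)$ and $\|G\phi\|$ are at most $a$, so \eqref{EdgeSum} gives
\begin{equation}\label{Grad}
\big|\nabla_+\|G\phi\|\big|\leq C\alpha^2 .
\end{equation}
Since $a$ is the maximum of $\|G\phi\|$ over such $\phi$, also $|\nabla_+a|\leq C\alpha^2$.

If instead $a>6\alpha$, then every $a^e$ exceeds $3\alpha$, by \eqref{Flip} applied at the flipped configuration. Hence $|\nabla_+\min(a,3\alpha)|\leq C\alpha^2$ for all configurations, and Lemma \ref{LemConc} gives the first claim in (a). For the second, take a union bound over a net of mesh $N^{-3}$. Between net points use the resolvent identity with $\|G\|\leq a\sqrt N$ and $\|H\|\leq d$.

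Let $\Omega^\circ$ be the event that the configuration and all its single flips lie in $\Omega$. Its complement has probability at most $\nu$. On $\Omega^\circ$, \eqref{EdgeSum} gives $\sum_e\|GK_eGf\|^2\leq Cd\alpha^2\|Gf\|^2$. By \eqref{ES}, the left side of \eqref{VarG} is at most $Cd\alpha^2\EE\|G\one_\Omega f\|^2+\nu$. Since $d\alpha^2$ is small, this proves (b).

By (b), $\|\bar G\|_*\leq3\alpha$ and Chebyshev's inequality, $\Med\|G\phi\|\leq\|\bar G\|_*+\alpha/20$. By \eqref{Grad} and Lemma \ref{LemConc}, $\|G\phi\|\leq\|\bar G\|_*+\alpha/10$ outside probability $\nu$. A union bound over the $N$ neighborhoods, and over a $\frac14$-net of at most $9^{2d}$ unit vectors in each, proves (c).
\end{proof}

The median bound can be propagated as the noise is switched on, provided that $s$ follows the canonical equation.

\begin{proposition}[Stability of the Resolvent]\label{PropMain}
There is $c_0=c_0(p)>0$ with the following property. Let $m=M_{vv}$, and suppose that
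\begin{equation}\label{Small}
\alpha\geq4\|M\|_*,\qquad\theta:=\alpha\sqrt{d+\log N}\,(1+\|M\|)\leq c_0 .
\end{equation}
Take $s=t^2\sigma^2dm$ in \eqref{Gdef}. Then $\Med a\leq\alpha$ for every $t\in[0,1]$. Moreover, $\bar G=(I+R)M+O(\nu)$ in operator norm, with $\|R\|\leq C\theta$.
\end{proposition}

\begin{proof}
At $t=0$, $a\leq\alpha/4$. By continuity it suffices to show that $\Med a\leq\alpha$ implies both the formula for $\bar G$ and $\Med a\leq3\alpha/4$. Take $\Omega=\{a\leq3\alpha\}$; any other choice allowed in Lemma \ref{LemMed} changes $\bar G$ by $O(\nu)$. By invariance, $\bar G$ has a constant diagonal $\bar m$.

On $\Omega^\circ$, \eqref{Flip} gives $D_eG=-tGU_eG^e$. Applying \eqref{IBP} to the identity $G=M-GVM$ yields
\begin{equation}\label{Dyson}
\bar G=(I+R)M+O(\nu),\qquad R=t^2\sigma^2\EE[GZ],\qquad Z=\Big(\sum_eU_eG^eU_e-dmI\Big)\one_{\Omega^\circ}.
\end{equation}
For a random matrix define the norm $\zeta(Z)=\sup_f(\EE\|Zf\|^2)^{1/2}$, over deterministic unit vectors $f$.

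The sum in \eqref{Dyson} has entry $G^e_{uv}$ on each link $e=\{u,v\}$, and diagonal entry $\sum_{u\sim v}G^{\{u,v\}}_{uu}$ at $v$. Each flip changes an entry of $G$ by $O(\alpha^2)$, and $\sum_{u\sim v}|G_{uv}|\leq3\alpha\sqrt d$. Bounding row and column sums therefore gives, on $\Omega^\circ$,
\[
\big\|Z-\diag(\tr J_vG-dm)_v\big\|\leq C\alpha\sqrt d .
\]
By \eqref{ES} and \eqref{EdgeSum} with $X=Y=GJ_v$, the variance of $\tr J_vG\one_\Omega$ is at most $Cd^2\alpha^4+\nu$. Consequently $\zeta(Z)\leq d|\bar m-m|+C\alpha\sqrt d$. On the other hand, the trace of \eqref{Dyson} gives
\[
|\bar m-m|\leq N^{-1}\EE\big[\|G\one_\Omega\|_F\|ZM\|_F\big]+\nu\leq3\alpha^2\zeta(Z)+\nu .
\]
Since $d\alpha^2$ is small, $\zeta(Z)\leq C\alpha\sqrt d$.

By Cauchy--Schwarz, \eqref{VarG} and \eqref{Dyson},
\[
\|R\|\leq(2\|\bar G\|+\nu)\,\zeta(Z)\leq C\theta(1+\|R\|).
\]
Thus $\|R\|\leq C\theta$. Finally, $\|J_v\bar G\|=\|\bar GJ_v\|\leq(1+C\theta)\alpha/4+\nu$, and Lemma \ref{LemMed}(c) gives $\Med a\leq3\alpha/4$.
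\end{proof}

\begin{theorem}[Exact Separation on Vertex-Transitive Graphs]\label{ThmSep}
Let $\omega$ be real and outside the spectrum of $B$, and suppose that $M=(B-\omega)^{-1}$ and $\alpha$ satisfy \eqref{Small}. With probability at least $1-Ce^{-c/\alpha^2}$, the point $E(\omega)$ is not an eigenvalue of $A$, and $A$ has exactly as many eigenvalues above $E(\omega)$ as $B$ has above $\omega$.
\end{theorem}

\begin{proof}
By Proposition \ref{PropMain} and Lemma \ref{LemMed}(a), with this probability the real symmetric matrix $B-\omega+tH+t^2\sigma^2d\,m_0(\omega)$ is invertible for all $t\in[0,1]$. Its number of positive eigenvalues is therefore the same at $t=0$ and $t=1$.
\end{proof}

Condition \eqref{Small} does not compare the gap with $\|H\|$. It can hold in a short gap if the nearby eigenspaces put little mass on each neighborhood.

From now on the supergraph is the \textbf{lattice graph} on $\mathbb Z_q^D$, in which two words are linked if they differ in exactly one position. The parameters $p$ and $q$ are fixed and $D$ is sufficiently large. Note that $L\leq Cd$. Let $P_j$ be the projection onto the span of the characters indexed by words with $j$ nonzero symbols. It is the eigenprojection of $A_0$ for $\lambda_j=d-qj$, with rank $n_j=\binom Dj(q-1)^j$. Put
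\begin{equation}
w_j=\frac{n_j}N,\quad x_j=\frac{\lambda_j}{\sqrt d},\quad\tau_j=|\lambda_j|\sqrt{w_j},\quad\epsilon_j=\tau_j+\frac1{|x_j|},\quad W(u)=\sqrt d\,e^{-u^2/(2p^2d)}.
\end{equation}
The graph is distance-transitive, so every invariant matrix is a linear combination of the $P_j$. The $w_j$ are binomial probabilities, under which $x_j$ has mean $0$ and variance $1$. The de Moivre--Laplace theorem and Hoeffding's inequality give
\begin{equation}\label{Binom}
dw_j\asymp W(p\lambda_j)\ \text{ for }|x_j|\leq d^{1/7},\qquad\sum_{|x_j|\geq x}w_j(1+x_j^2)\leq Ce^{-cx^2}\ \text{ for }x\geq0 .
\end{equation}

\begin{lemma}[Neighborhood Norms on the Lattice]\label{LemLat}
If $|x_k|\geq1$ and $|g_j|\leq C/|j-k|$ for $j\neq k$, then
\begin{equation}\label{StarReal}
d\,\Big\|\sum_jg_jP_j\Big\|_*^2\leq C\big(|g_k|^2\tau_k^2+\epsilon_k^2\big).
\end{equation}
If $\omega=u+iy$ with $y\geq1$, and $x=u/(p\sqrt d)$ satisfies $1\leq|x|\leq d^{1/8}$, then
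\begin{equation}\label{StarComplex}
\sum_j\frac{dw_j}{|p\lambda_j-\omega|^2}\leq C\Big(\frac{W(u)}y+\frac1{x^2}\Big),\qquad
d\,\|(B-\omega)^{-1}\|_*^2\leq C\Big(\frac{x^2W(u)}y+\frac1{x^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $(P_j)_{uv}=w_j\phi_j(r)$ for nodes at distance $r$. Then $|\phi_j|\leq1$ and $\phi_j(1)=\lambda_j/d$. The diagonal of $A_0^2P_j=\lambda_j^2P_j$ gives
\[
\lambda_j^2=d+(q-2)\lambda_j+d(d-q+1)\phi_j(2).
\]
The absolute row sums of $J_vP_jJ_v$ are thus at most $w_j(q+d|\phi_j(2)|)\leq Cw_j(1+x_j^2)$. Hence, for any coefficients,
\begin{equation}\label{StarSum}
\Big\|\sum_jg_jP_j\Big\|_*^2\leq C\sum_j|g_j|^2w_j(1+x_j^2).
\end{equation}
For $|x|\geq1$, splitting according to whether $|x_j|\geq|x|/2$ gives
\[
\sum_{|x_j-x|>1/|x|}\frac{w_j(1+x_j^2)}{(x_j-x)^2}\leq Cx^2e^{-cx^2}+\frac C{x^2}\leq\frac C{x^2}.
\]
This handles the distant terms in all three claims, with $x=x_k$ in \eqref{StarReal}. If $|x|\leq d^{1/8}$, the remaining terms have $dw_j\asymp W(px\sqrt d)$, and summing them gives the stated bounds. If $|x_k|>d^{1/8}$, the remaining terms with $j\neq k$ contribute at most $Cde^{-cx_k^2}\leq C/x_k^2$ to \eqref{StarReal}.
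\end{proof}

List the eigenvalues of $A$ in decreasing order. The \textbf{$k$th cluster} consists of the $n_k$ eigenvalues that follow the first $n_0+\dots+n_{k-1}$.

\begin{theorem}[Survival of the Outer Levels]\label{ThmClusters}
Fix $q\geq2$ and $p\in(0,1)$, let $C_0=C_0(p,q)$ be sufficiently large, and let $D$ be sufficiently large. For each $k$ with
\begin{equation}\label{Outer}
\lambda_k^2\geq d\,(\log d+2\log\log d+C_0)
\end{equation}
there is a deterministic number
\begin{equation}\label{Center}
c_k=p\lambda_k+(1-p)d\sum_{j\neq k}\frac{w_j}{\lambda_k-\lambda_j}+O(\sqrt{\epsilon_k})
\end{equation}
with the following property. With probability at least $1-e^{-d}$, simultaneously for all these $k$, the $k$th cluster lies within $C\tau_k$ of $c_k$ and is at distance at least $pq/4$ from all other eigenvalues. Furthermore, for every deterministic unit vector $f$ in the range of $P_k$, the expected mass of $\mu_f$ outside the $k$th cluster is at most $C\epsilon_k^2$.
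\end{theorem}

\begin{proof}
The proof has three parts. The first applies Theorem \ref{ThmSep} on both sides of the level. The second moves the energy toward the cluster until the neighborhood norm becomes large. The third treats $\mu_f$. Write $\epsilon=\epsilon_k$. By \eqref{Binom} and \eqref{Outer}, $\epsilon\leq Ce^{-C_0/4}+o(1)$, so $\epsilon$ can be assumed smaller than any given constant.

\emph{Gaps and location.} Let $\omega=p\lambda_k+h$ with $0<|h|\leq3pq/4$. By \eqref{StarReal}, one may take $\alpha=C\epsilon/(|h|\sqrt d)$, and then $\theta\leq C\epsilon/h^2$. Thus Theorem \ref{ThmSep} applies whenever $|h|\geq C_1\sqrt\epsilon$, for a large constant $C_1$, with failure probability at most $e^{-2d}$. In this range $E'(\omega)=1-\sigma^2d(M^2)_{vv}\in[\frac12,1]$. The four choices $h=\pm pq/4,\pm3pq/4$ produce empty intervals of length at least $pq/4$ on both sides of the $k$th cluster.

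Let $E^\circ(\omega)$ be \eqref{Emap} with the term of level $k$ removed from $m_0$. By \eqref{StarReal}, its derivative is $1-O(\epsilon^2)$ for $|h|\leq3pq/4$. Also $|E(\omega)-E^\circ(\omega)|\leq\epsilon^2/|h|$. The choices $h=\pm C_1\sqrt\epsilon$ therefore place the cluster within $C\sqrt\epsilon$ of $E^\circ(p\lambda_k)$, which is the explicit part of \eqref{Center}.

\emph{Width.} Fix a small constant $\delta>0$, assume $\epsilon$ is much smaller than $\delta$, and put $\alpha_1=\delta/\sqrt d$. The corresponding errors $\nu$ are at most $N^{-10}e^{-2d}$. Let $E^*=E(p\lambda_k+pq/2)$ and $G(E)=(A-E)^{-1}$. This has the form \eqref{Gdef} with $t=1$ and varying $s$. Proposition \ref{PropMain} gives $\Med\|G(E^*)\|_*<\alpha_1$.

Let $E_+$ be the smallest number in $[E^*-0.6pq,E^*]$ such that $\Med\|G(E)\|_*\leq\alpha_1$ throughout $[E_+,E^*]$. Let $\Omega$ be the invariant event that $\|G(E)\|_*\leq3\alpha_1$ throughout this interval. By Lemma \ref{LemMed}(a), $\PP(\Omega^c)\leq\nu$. On $\Omega$ the interval contains no eigenvalue.

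Write $\EE[G(E)\one_\Omega]=\sum_jg_j(E)P_j$. For a unit vector $f_j$ in the range of $P_j$, one has $g_j'=\EE\|G\one_\Omega f_j\|^2$. Hence \eqref{VarG} gives
\[
g_j^2\leq g_j'\leq(1+C\delta^2)g_j^2+\nu ,
\]
while Proposition \ref{PropMain} gives the initial values
\[
1/g_j(E^*)=(1+O(\epsilon))\,(k-j-\tfrac12)\,pq .
\]
As long as $|g_j|\geq1/N$, the quantity $1/g_j$ increases at a rate between $1$ and $1.1$ as $E$ decreases. Thus $|1/g_j|\leq Cd$, and this description holds on the whole interval.

Since $g_k$ is bounded there, $1/g_k$ cannot reach zero. So $E^*-E_+\leq0.51pq$, and by continuity $\Med\|G(E_+)\|_*=\alpha_1$. It also follows that $|g_j(E_+)|\leq C/|j-k|$ for $j\neq k$. Lemma \ref{LemMed}(c) and \eqref{StarReal} now give
\[
\delta^2/4\leq d\,\|\bar G(E_+)\|_*^2\leq C\big(g_k(E_+)^2\tau_k^2+\epsilon^2\big).
\]
Hence $|g_k(E_+)|\geq c/\tau_k$. For a unit vector $f$ in the range of $P_k$, \eqref{VarG} implies
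\begin{equation}\label{MassVar}
\EE\Big[\one_\Omega\int\Big(\frac1{s-E_+}-g_k(E_+)\Big)^2d\mu_f(s)\Big]\leq C\delta^2g_k(E_+)^2 .
\end{equation}
By Chebyshev's inequality, more than half of the measure $\EE\mu_f$ lies within $2/|g_k(E_+)|\leq C\tau_k$ of $E_+$.

Moving upward from $E(p\lambda_k-pq/2)$ gives a point $E_-$ with the same properties. Two sets of measure greater than one half intersect, so $|E_+-E_-|\leq C\tau_k$. Outside the exceptional events the cluster lies in $[E_-,E_+]$. Take $c_k=E_+$, and use a union bound over $k$.

\emph{Fourier modes.} At $E^*$ one may use $\alpha=C\epsilon/\sqrt d$, so \eqref{MassVar} holds there with $\epsilon$ in place of $\delta$. Thus all but $C\epsilon^2$ of $\EE\mu_f$ lies within $pq/10$ of $E^*-pq/2=E^\circ(p\lambda_k)+O(\epsilon^2)$. By the first part, with probability at least $1-e^{-d}$ the only eigenvalues there are those of the $k$th cluster. Since $\epsilon^2\geq1/d$, the claim follows.
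\end{proof}

The next theorem shows that \eqref{Outer} cannot be weakened by more than $2\log\log d+O(1)$ inside the parentheses.

\begin{theorem}[Closing of the Inner Gaps]\label{ThmNoGaps}
Fix $q\geq2$ and $p\in(0,1)$, and let $C_0=C_0(p,q)$ be sufficiently large. For every fixed $\varepsilon>0$ and all sufficiently large $D$, with probability at least $1-e^{-cd}$, every interval of length $\varepsilon$ in the region
\begin{equation}\label{Inner}
E^2\leq p^2d\,(\log d-C_0)
\end{equation}
contains an eigenvalue of $A$. Furthermore, if $E=E_D$ satisfies $\log d-E^2/(p^2d)\to\infty$, then $\EE\mu_f([E-1,E+1])\to0$ uniformly over deterministic unit vectors $f$.
\end{theorem}

\begin{proof}
The proof derives the canonical equation with an error term (Step 1), bounds that error (Steps 2 to 4), and solves the equation (Step 5). The conclusion is drawn in Step 6.

Fix $\eta_0\in(0,1]$. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $\eta_0$, but $c$ and $C$ do not. An event is \emph{very likely} if it fails with probability $O(d^{-r})$ for every fixed $r$, uniformly in the nodes, links and energies involved.

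\emph{Step 1: The equation.} For $z=E+i\eta$ with $\eta_0\leq\eta\leq\sqrt d$, let $G=(A-z)^{-1}$, so that $\|G\|=O(1)$. Define
\[
\bar m=\EE G_{vv},\qquad\rho=\im\bar m,\qquad\omega=u+iy=z+\sigma^2d\bar m,\qquad\rho_0=\im m_0(\omega).
\]
The calculation leading to \eqref{Dyson}, now without a cutoff, gives
\begin{equation}\label{DysonExact}
\EE G=(I+\sigma^2\EE[GZ])(B-\omega)^{-1},\qquad Z=\sum_eU_eG^eU_e-d\bar mI .
\end{equation}
Write $\zeta=\zeta(Z)$. Since $\|G\delta_v\|^2=\im G_{vv}/\eta$, and likewise for $(B-\omega)^{-1}$, the trace of \eqref{DysonExact} yields
\begin{equation}\label{Approx}
|\bar m-m_0(\omega)|\leq\vartheta\sqrt{\rho\rho_0},\qquad\vartheta=\zeta/\sqrt{\eta y}.
\end{equation}
If $\vartheta\leq1/10$, then $\rho_0/2\leq\rho\leq2\rho_0$ and $|\bar m|\leq2|m_0(\omega)|$.

\emph{Step 2: The error in terms of the entries.} Suppose that $1/d\leq\Lambda\leq1$ and that each entry of $G$ is very likely at most $\Lambda$ in modulus. The claim is that, for each fixed $r\geq2$,
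\begin{equation}\label{ZetaBound}
\zeta^2=O\big(d\Lambda^2+d^2\Lambda^4+\EE|(AG)_{vv}|^2\big),\qquad
\|G_{vv}-\bar m\|_{L^r}=O\big((1+\sqrt d\Lambda)\Lambda/\eta\big).
\end{equation}
The hypothesis persists after a bounded number of flips, so a flip very likely changes a given entry by at most $2\Lambda^2$. By Minkowski's inequality, replacing $G^e$ with $G$ in $Z$ changes $\zeta$ by $O(d\Lambda^2)$. What remains is the diagonal matrix with entries $\tr J_vG-d\bar m$, plus the entrywise product $A_0\circ G$.

For the diagonal part, write $G^e=G-GK_eG$ with $K_e=\Delta_e-\Delta_eG^e\Delta_e$. The entries of $K_e$ are $O(1)$. Call $e$ bad if a diagonal entry of $K_e$ exceeds $\Lambda$ in modulus. Since $\sum_v|G_{vv}-G^e_{vv}|^2=O(1)$ for each $e$, averaging over $v$ gives
\[
\EE\sum_{e\text{ bad}}|G_{vv}-G_{vv}^e|^2=O(d)\max_e\PP(e\text{ is bad}).
\]
The sum on the left is always $O(d)$, so all its moments are smaller than any power of $1/d$. Bad links can thus be ignored when \eqref{ES} and \eqref{ESr} are applied to $G_{vv}$ or $\tr J_vG$. For the other links and any matrix $X$,
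\[
\sum_{e\text{ not bad}}|\tr K_eX|^2=O(1+d\Lambda^2)\,\|X\|_F^2 .
\]
The choice $X=G\delta_v\delta_v^\top G$ has $\|X\|_F=\im G_{vv}/\eta$ and proves the second bound in \eqref{ZetaBound}. The choice $X=GJ_vG$ has $\|X\|_F=\|J_v(\im G)J_v\|_F/\eta$. Only $O(d)$ pairs of neighbors of $v$ are not at distance two. By symmetry, a pair at distance two has $\EE|G_{uu'}|^2=O(d^{-2})\EE\|G\delta_u\|^2=O(\Lambda/d^2)$. Hence $\EE\|X\|_F^2=O(d\Lambda^2)$, and $\tr J_vG$ has variance $O(d\Lambda^2+d^2\Lambda^4)$.

For the off-diagonal part, $\zeta(A_0\circ G)^2\leq d\|\Gamma\|$, where $\Gamma$ is the $d\times d$ matrix of second moments of $(G_{vu})_{u\sim v}$. Its entries are $O(\Lambda^2)$ and are equal on all pairs at distance two. So $\Gamma$ is a multiple of the all-ones matrix plus a matrix of norm $O(\Lambda^2)$, and
\[
d\|\Gamma\|\leq\EE|(A_0G)_{vv}|^2+O(d\Lambda^2).
\]
Because $pA_0=A-H$, it remains to bound $(HG)_{vv}=\sum_{u\sim v}H_{vu}G_{uv}$. Let $F_u$ be the value of $G_{uv}$ with the link $\{u,v\}$ removed. Replacing $G_{uv}$ with $F_u$ costs $O(d\Lambda^2)$ in $L^2$. For $u\neq u'$, two applications of \eqref{IBP} give
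\[
\EE\big[H_{vu}H_{vu'}F_u\overline{F_{u'}}\big]=\sigma^4\,\EE\big[D_{\{v,u'\}}F_u\;\overline{D_{\{v,u\}}F_{u'}}\big]=O(\Lambda^4).
\]
Thus $\EE|(HG)_{vv}|^2=O(d\Lambda^2+d^2\Lambda^4)$, which proves \eqref{ZetaBound}.

\emph{Step 3: A rough bound at all energies.} Fix $\gamma=10^{-4}$. Let $\mathcal H(\eta)$ be the statement that
\[
\mu_v([E-\eta,E+\eta])\leq\eta\,d^{-1/2+\gamma}
\]
is very likely for each real $E$. It is trivial for $\eta=\sqrt d$. If $\mathcal H(\eta')$ holds with $\eta'\geq1$, summing over intervals of length $\eta'$ in $[-d,d]$ shows that, very likely,
\begin{equation}\label{Entry}
\int\frac{d\mu_v(s)}{|s-z|}\leq C\Big(\frac{\eta'}\eta+\log d\Big)d^{-1/2+\gamma}.
\end{equation}
By Cauchy--Schwarz, the same bound holds for each entry of $G$.

Suppose that $\eta=\eta'd^{-\gamma}\geq d^{7\gamma}$ and $|E|\leq3\sqrt d\log d$. Step 2 applies with $\Lambda=d^{-1/2+3\gamma}$. Since $(AG)_{vv}=1+zG_{vv}$, it gives $\zeta=O(d^{6\gamma})$, so $\vartheta\leq\zeta/\eta=o(1)$. Then $\rho\leq2\rho_0\leq Cd^{-1/2}$, because $y\geq1$ and $w_j\leq Cd^{-1/2}$. The second bound in \eqref{ZetaBound} and Markov's inequality show that $\im G_{vv}\leq\frac12d^{-1/2+\gamma}$ is very likely. This gives $\mathcal H(\eta)$ at these energies.

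At larger energies $\mathcal H(\eta)$ holds deterministically. Indeed, $0\leq A\leq A_0$ entrywise, so $\int\cosh(s/\sqrt d)\,d\mu_v(s)\leq\sum_jw_j\cosh x_j\leq C$.

After a bounded number of steps, $\mathcal H(\eta')$ holds for some $\eta'\in[d^{7\gamma},d^{8\gamma}]$. By \eqref{Entry}, one may now take $\Lambda=d^{-1/2+10\gamma}$ for all $\eta\geq\eta_0$. Therefore, throughout \eqref{Inner},
\begin{equation}\label{Rough}
\zeta\leq d^{1/100}\qquad\text{for }\eta_0\leq\eta\leq\sqrt d .
\end{equation}

\emph{Step 4: A finer bound near the threshold.} Suppose that $1\leq W(E)\leq d^{1/6}$ and $\eta\leq1$. Let $\omega_1=u_1+id^{1/5}$ with $|u_1-E|\leq\sqrt d$. Then $u_1^2\asymp d\log d$ and $W(u_1)\leq d^{1/6+o(1)}$. By \eqref{StarComplex}, the matrix $M=(B-\omega_1)^{-1}$ satisfies \eqref{Small} with $\alpha=C/\sqrt{d\log d}$.

In particular $d|m_0(\omega_1)|=o(\sqrt d)$. By the intermediate value theorem, $u_1$ can be chosen so that $z_1=\omega_1-\sigma^2dm_0(\omega_1)$ has real part $E$. Its imaginary part is $d^{1/5}(1-\sigma^2d\|M\delta_v\|^2)=(1-o(1))d^{1/5}$. Proposition \ref{PropMain} and Lemma \ref{LemMed}(a) show that $G_1=(A-z_1)^{-1}$ very likely has $\|G_1\|_*\leq3\alpha$. On this event, the identity
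\[
G=G_1+(z-z_1)G_1^2+(z-z_1)^2G_1GG_1
\]
gives $\|J_vGJ_{v'}\|\leq3\alpha+O(d^{2/5}\alpha^2)\leq4\alpha$ for all $v,v'$. Hence $|(AG)_{vv}|\leq4\alpha\sqrt d$, and Step 2 with $\Lambda=4\alpha$ yields $\zeta=o(1)$.

\emph{Step 5: Solving the equation.} Let $E$ satisfy \eqref{Inner}, that is, $W(E)\geq e^{C_0/2}$. Suppose for now that $\eta\leq d^{1/20}$ and $\vartheta\leq1/10$. Since $y=\eta+\sigma^2d\rho$,
\[
\Sigma:=\sigma^2\sum_j\frac{dw_j}{|p\lambda_j-\omega|^2}=\frac{\sigma^2d\rho_0}y\leq2 .
\]
Put $\chi=1+|u|/\sqrt d$. Cauchy--Schwarz gives $d|m_0(\omega)|\leq C\sqrt d$. If $\chi\geq2$, the levels with $|p\lambda_j|\geq|u|/2$ contribute at most $C\sqrt d\,e^{-c\chi^2}$ to $d|m_0(\omega)|$, by the same inequality and \eqref{Binom}. The other levels contribute at most $2d/|u|$. In all cases $|\omega-z|\leq C\sqrt d/\chi$.

It follows that $W(u)\asymp W(E)$ and $1+y\leq C\sqrt d/\chi$. There are at least $c(1+y)$ points $p\lambda_j$ within distance $C(1+y)$ of $u$, and each has $dw_j\geq cW(E)$. Thus $2\geq\Sigma\geq cW(E)/(1+y)$, which means
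\begin{equation}\label{Lower}
1+y\geq cW(E).
\end{equation}

For $\eta=1$ there is a matching upper bound $y\leq CW(E)$. To see this, assume $y\geq2$, so that $\Sigma\geq1/4$. If $\chi$ exceeds a large constant, the bound follows from \eqref{StarComplex}. Otherwise $y\leq C\sqrt d\leq CW(E)$.

It remains to verify that $\vartheta\leq1/10$ for $\eta_0\leq\eta\leq1$. If $W(E)\leq d^{1/6}$, this follows from Step 4. Suppose that $W(E)>d^{1/6}$ and $\eta_0\leq\eta\leq d^{1/20}$. If $y\geq d^{1/20}$, then \eqref{Rough} gives $\vartheta=o(1)$, and \eqref{Lower} improves the bound to $y>2d^{1/20}$. Since $y$ is continuous in $\eta$ and $y\geq\eta$, this bound propagates from $\eta=d^{1/20}$ down to $\eta_0$.

For large $C_0$, it has now been shown that throughout \eqref{Inner}
\begin{equation}\label{TwoScales}
d\rho(E+i\eta_0)\geq cW(E),\qquad d\rho(E+i)\leq CW(E),
\end{equation}
with $c$, $C$ and $C_0$ independent of $\eta_0$.

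\emph{Step 6: Conclusion.} Let $m_A(z)=N^{-1}\tr(A-z)^{-1}$. A flip changes it by $O(1/N)$, so its variance is $O(d/N)$ by \eqref{ES}. With probability at least $1-e^{-cd}$, \eqref{TwoScales} therefore holds for $\im m_A$ in place of $\rho$, up to a factor of two, on a grid of mesh $\varepsilon/4$ in \eqref{Inner}.

If an interval of length $\varepsilon$ in \eqref{Inner} were empty, some grid point $E$ would be at distance at least $\varepsilon/4$ from the spectrum. Comparing Poisson kernels would give
\[
\im m_A(E+i\eta_0)\leq\eta_0(1+16\varepsilon^{-2})\im m_A(E+i).
\]
This contradicts \eqref{TwoScales} when $\eta_0$ is chosen small in terms of $\varepsilon$.

For the last claim, take $\eta=1$ and suppose that $W(E)\to\infty$. Then \eqref{DysonExact} and \eqref{Lower} give
\[
\EE\mu_f([E-1,E+1])\leq2\|\EE G\|\leq2(1+\zeta)/y\leq C(1+\zeta)/W(E).
\]
This tends to zero by \eqref{Rough} and Step 4.
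\end{proof}

The final theorem describes the interior of the surviving clusters. The index $k$ may grow with $D$.

\begin{theorem}[Semicircle Law in Each Cluster]\label{ThmSemi}
Fix $q\geq2$ and $p\in(0,1)$. Let $k=k(D)$ satisfy $n_k>1$ and $\lambda_k^2/d-\log d-2\log\log d\to\infty$, and put
\begin{equation}
\varsigma_k^2=p(1-p)\,w_k\Big(d+\frac{\lambda_k^2}d\Big).
\end{equation}
There are deterministic numbers $\hat c_k$ such that the empirical distribution of the $k$th cluster, centered at $\hat c_k$ and divided by $\varsigma_k$, converges weakly in probability to the semicircle law on $[-2,2]$.
\end{theorem}

\begin{proof}
Write $P,w,n,\epsilon,\varsigma$ without the index $k$, and let $Q=I-P$. The hypothesis gives $\epsilon\to0$. The first two steps reduce the cluster to the compression $PHP$. The last two prove the semicircle law for that compression.

\emph{Step 1: The Schur complement.} For $|\omega-p\lambda_k|\leq pq/2$, apply Proposition \ref{PropMain} to $M=\sum_{j\neq k}P_j/(p\lambda_j-\omega)$. By \eqref{StarReal} one may take $\alpha=C\epsilon/\sqrt d$, so $\nu$ is smaller than any power of $1/N$. At $t=1$, the matrix $G$ is the inverse of $Q(A-E)Q$ on the range of $Q$, where $E=E^\circ(\omega)$. Let $\mathcal I$ be the interval of these energies.

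By Lemma \ref{LemMed}(a) and the arguments for Theorems \ref{ThmSep} and \ref{ThmClusters}, there is an invariant event $\Omega$ with $\PP(\Omega^c)\leq\nu$ on which the following hold. For all $E\in\mathcal I$, $\|G\|_*\leq3\alpha$ and $Q(A-E)Q$ has $n_0+\dots+n_{k-1}$ positive eigenvalues. The $k$th cluster lies between $E(p\lambda_k-pq/4)$ and $E(p\lambda_k+pq/4)$, and $\mathcal I$ contains no other eigenvalue of $A$. Write $\EE_\Omega[\,\cdot\,]=\EE[\,\cdot\,\one_\Omega]$, and define
\[
S(E)=(p\lambda_k-E)P+PHP-PHGHP,\qquad\Psi=P-GHP .
\]
By additivity of inertia for Schur complements, on $\Omega$ the number of cluster eigenvalues above $E$ equals the number of positive eigenvalues of $S(E)$.

The matrix $\Psi$ is characterized by $P\Psi=P$ and $Q(A-E)\Psi=0$, and it satisfies $(A-E)\Psi=S$. These relations give
\begin{equation}\label{Wave}
\Psi^e-\Psi=-GK_e\Psi,\qquad S^e-S=\Psi^\top K_e\Psi,\qquad S'(E)=-\Psi^\top\Psi .
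\end{equation}

\emph{Step 2: Linearization.} The matrix $\EE_\Omega[GHP]$ is invariant and has the form $QXP$, so it vanishes. By \eqref{ES}, \eqref{EdgeSum} and \eqref{Wave},
\[
\EE_\Omega\|\Psi-P\|_F^2\leq Cd\alpha^2\,\EE_\Omega\|\Psi\|_F^2+\nu .
\]
Since $\|\Psi\|_F^2=n+\|\Psi-P\|_F^2$, it follows that
\begin{equation}\label{PsiClose}
\EE_\Omega\|\Psi-P\|_F^2\leq C\epsilon^2n .
\end{equation}

Next, write $\|J_v\Psi\|_F=\tr\Xi^\top\Psi$ with $\Xi=J_v\Xi$ and $\|\Xi\|_F=1$. Applying \eqref{EdgeSum} with $X=\Psi$ and $Y=G\Xi$ shows that, on $\Omega$,
\[
\big|\nabla_+\|J_v\Psi\|_F\big|\leq C\alpha\,b(\Psi),\qquad\text{and hence}\qquad|\nabla_+\log b(\Psi)|\leq C\alpha .
\]
Let $\beta=\Med b(\Psi)$. Lemma \ref{LemConc} first gives $b(\Psi)\leq2\beta$ outside probability $\nu$. A second application gives $\|J_v\Psi\|_F\leq\Med\|J_v\Psi\|_F+\beta/2$ for all $v$, again outside probability $\nu$. Therefore $\beta\leq2\Med\|J_v\Psi\|_F$. By symmetry and \eqref{PsiClose}, $\EE_\Omega\|J_v\Psi\|_F^2\leq Cdw$. So $b(\Psi)^2\leq Cdw$ outside probability $\nu$.

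A flip changes $S-PHP$ by
\[
\Psi^\top K_e(\Psi-P)+(\Psi-P)^\top K_eP+P(K_e-\Delta_e)P .
\]
Use \eqref{EdgeSum}, \eqref{PsiClose} and $b(P)^2=dw$ for the first two terms. The third has Frobenius norm at most $C\alpha w$ for each link. By invariance, $\EE_\Omega S(E)=\varphi(E)P$ for a scalar function $\varphi$. Thus \eqref{ES} gives, for each $E\in\mathcal I$,
\begin{equation}\label{Linear}
\EE_\Omega\|S(E)-\varphi(E)P-PHP\|_F^2\leq C\epsilon^2dwn=o(\varsigma^2n).
\end{equation}

By \eqref{Wave} and \eqref{PsiClose}, $\varphi'=-1+O(\epsilon^2)$. The eigenvalue count of Step 1 shows that $\varphi$ has a zero $\hat c_k$ between $E(p\lambda_k-pq/4)$ and $E(p\lambda_k+pq/4)$. For fixed real $s$, apply \eqref{Linear} at $E=\hat c_k+s\varsigma$, where $\varphi(E)=-(s+o(1))\varsigma$. By the Hoffman--Wielandt inequality, it now suffices to prove the semicircle law for $PHP/\varsigma$ on the range of $P$.

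\emph{Step 3: A fourth moment bound.} The claim is that
\begin{equation}\label{Fourth}
\varrho:=\sup_{f,f'}\sum_v\sum_{u\sim v}|f_u|^2|f'_v|^2=o(dw),
\end{equation}
where $f,f'$ are complex unit vectors in the range of $P$. Passing to a subsequence, assume that $\lambda_k/d\to\ell$. If $\ell=0$, then \eqref{StarSum} gives $\varrho\leq\|P\|_*^2\leq Cw(1+x_k^2)=o(dw)$.

Otherwise use $\varrho\leq d\sup_f\|f\|_4^4$, and put $\kappa=w^{-3}\sum_vP_{uv}^4$. By Cauchy--Schwarz,
\[
\|f\|_4^8\leq\|P\diag(|f|^2)P\|_F^2=\sum_{u,v}|f_u|^2|f_v|^2P_{uv}^2\leq\|f\|_4^2\,(w^3\kappa)^{1/2}.
\]
So $\|f\|_4^4\leq w\kappa^{1/3}$, and it suffices to show that $\kappa\to0$. Call the number of nonzero symbols of a word its weight. By orthogonality of characters, $\kappa$ is the probability that the sum of three independent uniform words of weight $k$ has weight $k$. Let $k'$ be the weight of this sum.

If $0<|\ell|<1$, each word can be coupled with a word having independent symbols, at the cost of $O(\sqrt D)$ changed symbols on average. The law of large numbers then gives $\lambda_{k'}/d\to\ell^3\neq\ell$ in probability. If $\ell=1$, then $1\leq k=o(D)$. The expected overlap of the supports is $O(k^2/D)=o(k)$, so $k'/k\to3$ in probability. If $\ell=-1$, then $q=2$, and complementing the words reduces to the case $\ell=1$. In each case $\kappa\to0$.

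\emph{Step 4: The limit law.} Fix $z$ with $\im z>0$, and allow constants to depend on $z$. Let $g=(PHP/\varsigma-z)^{-1}P$. Then $\|g\delta_v\|^2=O(w)$ and $|g_{uv}|=O(w)$. Invariance gives $\EE g=m_g P$ for a scalar $m_g$.

A flip has the form $g^e=g-gK_eg$, where now $K_e=\pm U_e/\varsigma-U_eg^eU_e/\varsigma^2$. The second term has entries $O(1/d)$. Thus $|g^e_{uv}-g_{uv}|=O(w^2/\varsigma)=o(w)$. By \eqref{ES} and \eqref{Fourth},
\[
\EE|g_{uv}-\EE g_{uv}|^2=O\big(w^2\varrho/\varsigma^2+w^3/d\big)=o(w^2).
\]
In particular, $n^{-1}\tr g-m_g\to0$ in probability. Recall that $P_{vv}=w$ and that $P_{uv}=w\lambda_k/d$ on links. Applying \eqref{IBP} to $\tr(gH)/\varsigma=n+z\tr g$ gives
\[
n(1+zm_g)=-\frac{\sigma^2}{\varsigma^2}\sum_e\EE\tr(gU_eg^eU_e)
=-\frac{\sigma^2Ndw^2}{\varsigma^2}\Big(m_g^2\Big(1+\frac{\lambda_k^2}{d^2}\Big)+o(1)\Big).
\]
Hence $m_g^2+zm_g+1\to0$. Since $\im m_g>0$, the number $m_g$ converges to the Stieltjes transform of the semicircle law.
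\end{proof}

\section{Conclusion}\label{SecConclusion}

For lattice percolation with fixed side length and link probability, the adjacency spectrum in high dimension has two regimes, separated at $|E|=(1+o(1))p\sqrt{d\log d}$. Outside, the levels persist as isolated clusters with their exact multiplicities, although the noise is far larger than their spacing. Inside, gaps of fixed length disappear. The outer regime holds a vanishing fraction of the eigenvalues, so it is the kind of region for which \cite{KM} had no guarantee.

Theorems \ref{ThmClusters} and \ref{ThmNoGaps} leave a window of length $2\log\log d+O(1)$ in the variable $E^2/(p^2d)$. The condition $E'(\omega)>0$ in the canonical equation suggests that the gaps next to level $k$ open when $\pi^2(1-p)dw_k$ falls below $pq^2$, but this is not proved here. Link probabilities tending to zero, and Laplacian shift matrices, are also not treated.

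\end{document}
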